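# Angle rigidity within a tolerance and the number of angles a random planar formation needs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generic formation of $N$ points in the plane needs $2N-4$ signed angle constraints to be angle rigid. Since a robotic team only has to keep its shape up to a tolerance, we ask how many angles this weaker task needs. We answer the question for $N$ independent uniform points in a square, when the angles may be selected after the points are seen. For each fixed $\gamma>0$, with probability tending to one, the least number of angles whose exact values confine the shape to root-mean-square error $N^{-\gamma}$ is $(c(\gamma)+o(1))N$, where $c(\gamma)=\max\{1,\,2\gamma/(\gamma+2)\}$. The same number is needed for exact angle rigidity when each point may first be moved by at most $N^{-\gamma}$. In both problems, the local and global versions have the same asymptotic answer. Thus about half of the generic count suffices down to the tolerance $N^{-2}$, and the full count is approached only as $\gamma\to\infty$. We also bound the shape error when the angles are inexact and a small fraction of the agents is held in place.

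## I. Introduction

Rigidity theory starts from a count of degrees of freedom. A generic planar framework on $N$ points needs $2N-3$ distances to be rigid [2], and the corresponding count for angles is $2N-4$ [3]. Angle constraints are attractive in formation control because they can be measured without a common coordinate frame [4]. Chen, Cao and Li [1] introduced *angularities* to describe signed angle constraints. They showed that local and global angle rigidity differ, because an angle can restrict a vertex to a circular arc as well as to a ray. Combinatorial and graphical conditions for angle rigidity have since been developed in [5]–[7]. These works concern exact determination of a shape, for which the count $2N-4$ cannot be lowered at a generic configuration.

The count can fail at special positions. An example in [1] is flexible at generic positions and angle rigid at rare ones. Borisov, Dickinson and Hastings [8] found special $N$-gons that are determined up to congruence by $N$ distances and angles. They proved that fewer measurements never suffice, and that the polygons needing fewer than the generic number have measure zero. For distance constraints, Holmes-Cerfon, Theran and Gortler [9] gave a test which certifies that a given framework can flex only slightly and that a rigid framework lies nearby. These results do not say whether a *typical* formation can profit from the exceptional ones.

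We therefore ask two questions. How accurately can $cN$ angles, with $c<2$, hold a typical formation? How far must its points be moved before $cN$ angles hold it exactly? To our knowledge neither question has been considered. For independent uniform points in a square, fixed $1<c<2$, and the best choice of angles for the given points, we prove that both answers are
$$N^{-2c/(2-c)+o(1)}$$
in root-mean-square distance, with probability tending to one. For example, $3N/2$ angles hold the shape to within $N^{-6+o(1)}$, although even the two closest points are about $N^{-1}$ apart. The result is an asymptotic existence theorem, and we give no efficient algorithm for selecting the angles.

Several ingredients have precedents. The lower bound uses a covering argument of Vitushkin's type [11]. The upper bound uses Connelly's method of positive stress energies [10], with an approximate equilibrium as in [9]. The main work is to find such stresses among random points at the optimal precision. For this we replace the vertex additions of [1] by layers of chains, whose evenly spaced braces resemble the balanced trees of Bukh and Conlon [12]. We place the chains by a coupling that hides planted samples in shuffled lists; a related use of shuffling appears in [13].

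Section II gives the definitions and the main theorem, and Section III proves the lower bound. Section IV studies stresses and chains. Section V applies them to random formations, proving the upper bound and an estimate for inexact angles.

## II. Angularity and its rigidity within a tolerance

### A. Angularity

We identify the plane with $\mathbb C$ and let $\mathcal V=\{1,\dots,N\}$. A *configuration* is a vector $p\in\mathbb C^N$ with distinct entries. A triplet $a=(i,j,k)$ of distinct vertices has *apex* $j$, *ends* $i,k$, *sides* $ji,jk$, and signed angle
$$\theta_a(p)=\arg\frac{p_k-p_j}{p_i-p_j}\in\mathbb R/2\pi\mathbb Z .$$
An *angularity* $\mathbb A(\mathcal V,\mathcal A,p)$ consists of $\mathcal V$, a set $\mathcal A$ of triplets and a configuration. Its angle function is $f_{\mathcal A}=(\theta_a)_{a\in\mathcal A}$.

**Definition 1** ([1]). A configuration $q$ is *equivalent* to $p$ if $f_{\mathcal A}(q)=f_{\mathcal A}(p)$, and *congruent* to $p$ if the angles of all triplets agree. The angularity is *globally angle rigid* if every equivalent $q$ is congruent to $p$. It is *angle rigid* if this holds for every equivalent $q$ sufficiently near $p$.

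We call $q$ *similar* to $p$ if $q=\alpha p+\beta\mathbf 1$ with $\alpha,\beta\in\mathbb C$ and $\alpha\ne0$. If $p$ is not collinear, congruence to $p$ is the same as similarity. Indeed, a point off the line of a segment is located by its two rays from the ends of that segment.

### B. Rigidity within a tolerance

We use the root-mean-square norm and the associated shape error,
$$\|v\|=\Big(\frac1N\sum_i|v_i|^2\Big)^{1/2},\qquad d(p,q)=\inf_{\alpha\neq0,\ \beta}\|\alpha q+\beta\mathbf 1-p\| .$$

**Definition 2.** The angularity $\mathbb A(\mathcal V,\mathcal A,p)$ is *globally $\delta$-rigid* if $d(p,q)\le\delta$ for every equivalent $q$. It is *$\delta$-rigid* if this holds for every $q$ joined to $p$ by a continuous path of equivalent configurations.

The second notion is the angle analogue of almost-rigidity [9]. Below, "with high probability" means with probability tending to one as $N\to\infty$.

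**Theorem 1.** *Fix $\gamma>0$ and $\varepsilon>0$, and put*
$$\delta=N^{-\gamma},\qquad c(\gamma)=\max\Big\{1,\frac{2\gamma}{\gamma+2}\Big\}.$$
*Let $p_1,\dots,p_N$ be independent and uniform in the unit square. With high probability, both statements below hold.*

1. *If $|\mathcal A|\le(c(\gamma)-\varepsilon)N$, then $\mathbb A(\mathcal V,\mathcal A,p)$ is not $\delta$-rigid, and $\mathbb A(\mathcal V,\mathcal A,\tilde p)$ is not angle rigid for any configuration $\tilde p$ with $\|\tilde p-p\|\le\delta$.*
2. *There are an angle set with $|\mathcal A|\le(c(\gamma)+\varepsilon)N$ and a configuration $\tilde p$ with $\max_i|\tilde p_i-p_i|\le\delta$ such that $\mathbb A(\mathcal V,\mathcal A,p)$ is globally $\delta$-rigid and $\mathbb A(\mathcal V,\mathcal A,\tilde p)$ is globally angle rigid.*

The function $c(\gamma)$ is continuous and strictly increasing for $\gamma\ge2$. Inverting it gives the exponent $2c/(2-c)$ stated in the introduction.

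We will use the following properties of the random configuration, which hold with high probability.

- (P1) All distances $|p_i-p_j|$, and the distances of all $p_i$ with $i\ge3$ from the line $p_1p_2$, exceed $N^{-5/4}$.
- (P2) The triangle $p_1p_2p_3$ has area greater than $1/N$.
- (P3) $\|p-p_*\mathbf 1\|>1/3$, where $p_*$ is the centroid.

Property (P1) follows from a union bound. Property (P2) holds because the area is almost surely positive, and (P3) because $\|p-p_*\mathbf 1\|^2\to1/6$ in probability.

## III. The necessary number of angles

### A. Fewer than $N-2$ angles

The first obstruction does not depend on the positions; compare the lower bound in [8].

**Lemma 1.** *If $|\mathcal A|\le N-3$, then $\mathbb A(\mathcal V,\mathcal A,p)$ is not angle rigid, and it is not $\delta$-rigid for any $\delta<\|p-p_*\mathbf 1\|$.*

*Proof.* The complex linear equations
$$(z_k-z_j)(p_i-p_j)=(z_i-z_j)(p_k-p_j),\qquad (i,j,k)\in\mathcal A,$$
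have a solution space of dimension at least three, containing $\mathbf 1$ and $p$. Choose a solution $v\neq0$ orthogonal to both. For all but finitely many $\tau\in\mathbb C$, the vector $p+\tau v$ is a configuration, and it is then equivalent to $p$. We can let $\tau$ go from $0$ to infinity while avoiding the exceptions. By orthogonality, $d(p,p+\tau v)\to\|p-p_*\mathbf 1\|$, which proves the second claim.

Suppose the angularity were angle rigid. Along $z=p+\tau v$, each ratio $(z_k-z_1)/(z_2-z_1)$ with $k\geq 3$ would be a holomorphic function of small $\tau$ with constant argument, and hence constant. This puts $v$ in the span of $\mathbf 1$ and $p$, a contradiction. ∎

### B. Counting small flexes

Let $\mathcal S$ be the set of configurations with $z_1=0$ and $z_2=1$. It is a connected open subset of $\mathbb R^{2N-4}$. Each configuration is similar to a unique element of $\mathcal S$, called its *shape*. For $z\in\mathcal S$, let $\Gamma_{\mathcal A}(z)$ be the path component of $z$ among the shapes equivalent to it. In this subsection, $C$ denotes absolute constants.

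**Lemma 2.** *Let $|\mathcal A|\le M\le2N$. There is a set $Z_{\mathcal A}\subset\mathbb C^N=\mathbb R^{2N}$, invariant under similarities, with the following properties.*

1. *For almost every $z\in\mathcal S$, if $\Gamma_{\mathcal A}(z)$ lies in a compact subset of $\mathcal S$, then it meets $Z_{\mathcal A}$.*
2. *For $0<\delta<1$, the set $Z_{\mathcal A}\cap[-1,2]^{2N}$ is covered by at most $C^N\delta^{-M-4}$ cubes of side $\delta$.*

*Proof.* Choose a maximal $\mathcal A'\subset\mathcal A$ whose differentials $d\theta_a$ are independent somewhere on $\mathcal S$. By analyticity, they are independent almost everywhere. By Sard's theorem, the map
$$(z,\omega)\mapsto\sum_{a\in\mathcal A'}\omega_a\,d\theta_a(z)\in(\mathbb R^{2N-4})^*$$
has a regular value $\lambda$. Here $\omega$ is real, and we allow every $z$ with $z_1=0$, $z_2=1$ in which the sides of $\mathcal A'$ have nonzero length. The preimage of $\lambda$ is empty or a manifold of dimension $|\mathcal A'|$. Let $Z_{\mathcal A}$ consist of all $\alpha z+\beta\mathbf 1$ with $(z,\omega)$ in this preimage and $\alpha,\beta\in\mathbb C$.

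*Property 1.* The critical values of $f_{\mathcal A'}$ form a null set. So does their preimage, since $f_{\mathcal A'}$ is a submersion almost everywhere. Hence, for almost every $z$, the component of $z$ in its $f_{\mathcal A'}$-fiber is a manifold, closed in $\mathcal S$, on which the $d\theta_a$ with $a\in\mathcal A'$ are independent. By maximality they span the differentials of all angles in $\mathcal A$ there. The component therefore equals $\Gamma_{\mathcal A}(z)$. If it lies in a compact subset of $\mathcal S$, the linear function $\lambda$ attains a maximum on it. The Lagrange multiplier rule puts the maximizer in $Z_{\mathcal A}$.

*Property 2.* Introduce a variable for the reciprocal of each side vector. Then $Z_{\mathcal A}$ is a coordinate projection of a set defined by equations of degree at most two in $D=O(N)$ real variables. The same is true of its intersection with any affine subspace. By Milnor's theorem [14], a subset of $\mathbb R^D$ defined by such equations has at most $2\cdot3^{D-1}$ components. Thus $Z_{\mathcal A}$ meets each affine subspace in at most $C^N$ components.

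The projection of $Z_{\mathcal A}$ onto any $M+5$ real coordinates is null. We may therefore translate the cubical grid of side $\delta$ so that $Z_{\mathcal A}$ misses all faces of codimension greater than $M+4$.

In a closed grid cube meeting $Z_{\mathcal A}\cap[-1,2]^{2N}$, choose a face of least dimension that meets $Z_{\mathcal A}$. Its relative boundary misses $Z_{\mathcal A}$. So the face contains a whole component of the intersection of $Z_{\mathcal A}$ with its affine span. There are at most $\binom{2N}{j}(6/\delta)^j$ possible spans of codimension $j$, and a face of codimension $j$ lies in $2^j$ cubes. Summing over $j\le M+4$ gives the bound. ∎

**Proof of Theorem 1, part 1.** For $\gamma\le2$, use Lemma 1 and (P3). Now let $\gamma>2$, fix $1<c'<c(\gamma)$, and put $M=\lfloor c'N\rfloor$. It suffices to exclude all $\mathcal A$ with $|\mathcal A|\le M$.

A vector within $2\delta$ of $p$ in the norm $\|\cdot\|$ differs from $p$ by at most $2N^{-3/2}$ at each vertex. By (P1) and (P2), for large $N$ all such vectors are noncollinear configurations. Their shapes form a compact subset of $\mathcal S$. We claim that either kind of rigidity in part 1 implies, almost surely,
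$$\|p-q\|\le2\delta\quad\text{for some }q\in Z_{\mathcal A}. \tag{1}$$

Suppose first that $p$ is $\delta$-rigid and has shape $z$. Every element of $\Gamma_{\mathcal A}(z)$ has a similar copy within $2\delta$ of $p$. The law of $z$ has a density, so property 1 of Lemma 2 gives (1).

Suppose next that $\tilde p$ is angle rigid and $\|\tilde p-p\|\le\delta$. Since $\tilde p$ is not collinear, its shape $\tilde z$ is isolated in its $f_{\mathcal A}$-fiber. Take a small closed ball about $\tilde z$ whose boundary misses this fiber. For all $z$ near $\tilde z$, the fiber through $z$ also misses the boundary, so $\Gamma_{\mathcal A}(z)$ stays in the ball. By Lemma 2, the ball meets $Z_{\mathcal A}$. The ball can be arbitrarily small, and (1) follows.

The point $q$ in (1) lies in $[-1,2]^{2N}$. Hence $p$ is within Euclidean distance $3\delta\sqrt N$ of the center of one of the cubes in Lemma 2. A ball of this radius in $\mathbb R^{2N}$ has volume
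$$\frac{\pi^N(9\delta^2N)^N}{N!}\le(9\pi e\delta^2)^N .$$
So (1) has probability at most $C^N\delta^{2N-M-4}$ for each $\mathcal A$. There are at most $(eN^3/M)^M\le C^NN^{2M}$ angle sets of size at most $M$. The total probability is at most
$$C^N N^{2M-\gamma(2N-M-4)},$$
which tends to zero because $2c'<\gamma(2-c')$. ∎

## IV. Stresses and chains

### A. Weighted angles

Give a triplet $a=(i,j,k)$ a real *weight* $\omega_a\ne0$. Its *forces* at $p$ are
$$g_{a,k}=\frac{\omega_a}{p_k-p_j},\qquad g_{a,i}=-\frac{\omega_a}{p_i-p_j},\qquad g_{a,j}=-g_{a,i}-g_{a,k}. \tag{2}$$
Thus $\omega_a\,d\theta_a(v)=\operatorname{Im}\sum_u g_{a,u}v_u$. For a set of weighted triplets, the *resultant* at a vertex $u$ is $r_u=\sum_a g_{a,u}$. We also put
$$\sigma_a=\frac{\omega_a}{(p_k-p_j)\overline{(p_i-p_j)}},\qquad w_a=\operatorname{Im}\sigma_a=\frac{\operatorname{Im}(g_{a,i}\,\overline{g_{a,k}})}{\omega_a},$$
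and call $w_a$ the *stiffness* of $a$.

Forces and stiffness can be prescribed independently. Given $\mathbb R$-independent $g_{a,i},g_{a,k}$ and $w_a>0$, we recover the weighted triangle, up to translation, from
$$\omega_a=\frac{\operatorname{Im}(g_{a,i}\,\overline{g_{a,k}})}{w_a},\qquad p_k-p_j=\frac{\omega_a}{g_{a,k}},\qquad p_i-p_j=-\frac{\omega_a}{g_{a,i}}. \tag{3}$$
Its angle depends only on the forces, and its sides have length at most $\max_u|g_{a,u}|/w_a$.

The next lemma says that curved arcs confine their apexes when the forces nearly cancel.

**Lemma 3.** *Let $\mathcal B$ be a set of weighted triplets with $w_a>0$ and $|\sin\theta_a(p)|\ge1/K$. Let $\mathcal F\subset\mathcal V$, and suppose that each $u\in\mathcal F$ satisfies*
$$\frac12\sum_{a:\ u\text{ is the apex}}w_a-2K^2\sum_{a:\ u\text{ is an end}}w_a\ge1. \tag{4}$$
*If $f_{\mathcal B}(q)=f_{\mathcal B}(p)$ and $q=p$ outside $\mathcal F$, then $\|q-p\|\le\max_{u\in\mathcal F}|r_u|$.*

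*Proof.* For $a=(i,j,k)$ define
$$H_a(z)=\operatorname{Im}\big[\sigma_a(z_k-z_j)\overline{(z_i-z_j)}\big].$$
Then
$$|H_a(q)|=|\sigma_a|\,|q_k-q_j|\,|q_i-q_j|\,|\sin(\theta_a(q)-\theta_a(p))|. \tag{5}$$
With $v=q-p$, expansion gives $H_a(q)=\operatorname{Im}\sum_ug_{a,u}v_u+H_a(v)$. Since $|\sigma_a|\le Kw_a$ and $K\geq1$,
$$\begin{aligned}H_a(v)&\ge w_a\big[|v_j|^2-K(|v_i||v_j|+|v_k||v_j|+|v_i||v_k|)\big]\\ &\ge w_a\big[\tfrac12|v_j|^2-2K^2(|v_i|^2+|v_k|^2)\big].\end{aligned}$$
Sum over $a$ and use (4). For every $q$ that equals $p$ outside $\mathcal F$, we obtain
$$\frac1N\sum_{a\in\mathcal B}H_a(q)\ge\|v\|^2-\|v\|\max_{u\in\mathcal F}|r_u|. \tag{6}$$
When the angles agree, the left side vanishes by (5). ∎

### B. Chains

Fix $\gamma\ge2$ and an integer $s\ge1$. Put
$$\varphi=\frac{\gamma-2}{4},\qquad t=\lfloor\varphi s\rfloor,\qquad b=s+1+t,$$
and write $\{\cdot\}$ for the fractional part of a number.

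**Definition 3.** A *chain* has *spine vertices* $x_1,\dots,x_b$. For $l=0,\dots,s$, the vertex $x_{1+l+\lfloor\varphi l\rfloor}$ is the *plain* vertex with number $l$. The other $t$ spine vertices are *braced*. All further vertices are distinct and are called *leaves*. There are two kinds of triplets.

1. For $i=0,\dots,b$, the *link* $a_i$ has vertices $x_i,x_{i+1},h_i$. Here $x_0$, $x_{b+1}$ and all $h_i$ are leaves.
2. Each braced vertex is the apex of a *brace*, whose ends are two new leaves.

A braced vertex *owns* its brace. A plain vertex $x_i$ with number $l$ owns $a_{i-1}$ if $\{\varphi l\}<1/2$, and owns $a_i$ otherwise. The apex of an owned link is its owner, and the apex of any other link is one of its spine vertices. The order of the ends is arbitrary. The *output* $y_i$ of $x_i$ is the leaf $h_j$ if $x_i$ owns $a_j$, and one chosen leaf of its brace otherwise.

No link is owned twice. Indeed, if the plain vertices $l$ and $l+1$ are adjacent, then $\lfloor\varphi l\rfloor=\lfloor\varphi(l+1)\rfloor$, so $\{\varphi(l+1)\}\ge\{\varphi l\}$. In particular, the outputs are distinct.

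A chain has $m=b+1+t$ triplets and $R=2m+1$ vertices. Its sides form a tree, and each side belongs to one triplet. As $s\to\infty$,
$$\frac mb\to\frac{1+2\varphi}{1+\varphi}=\frac{2\gamma}{\gamma+2}. \tag{7}$$

We will attach a chain to vertices whose positions and required resultants are already given. So we record the data
$$X_u=(p_u,r_u)\ \text{ for a spine vertex},\qquad X_u=p_u\ \text{ for a leaf}.$$
For a set $S$ of chain vertices, let $\kappa(S)$ be the corank of the differential of $(p,\omega)\mapsto(X_u)_{u\in S}$. By this we mean the real dimension of the target minus the rank. The braces are spaced so that no small set of vertices carries too many conditions.

**Lemma 4.** *Suppose that the sides have nonzero length, the weights are nonzero, and the forces at each spine vertex are pairwise $\mathbb R$-independent. Then $\kappa(S)=0$ if $|S|=1$, and*
$$\gamma\,\kappa(S)<|S|-1\qquad\text{if }|S|\ge2. \tag{8}$$

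*Proof.* A linear relation among the differentials has the form
$$d\operatorname{Im}\Big(\sum_{u\in S}\pi_up_u+\sum_uv_ur_u\Big)=0,$$
with complex constants $\pi_u,v_u$, where $v$ is supported on the spine vertices in $S$. By (2),
$$\sum_uv_ur_u=\sum_{a=(i,j,k)}\omega_a\Big(\frac{v_k-v_j}{p_k-p_j}-\frac{v_i-v_j}{p_i-p_j}\Big).$$
Differentiation in $p_u$ for $u\in S$ only determines $\pi_u$. Differentiation in the weights and in the other positions gives
$$\operatorname{Im}\sum_ug_{a,u}v_u=0\quad\text{for every triplet }a, \tag{9}$$
$$\sum_{u'\sim u}c_{uu'}v_{u'}=0\quad\text{for every }u\notin S. \tag{10}$$
Here $\sim$ is adjacency in the tree of sides, and $c_{uu'}=\pm\omega_a/(p_u-p_{u'})^2\ne0$ for the triplet $a$ having this side. Thus $\kappa(S)=\dim W$, where $W$ is the real space of those $v$ satisfying (9) and (10).

Call a vertex *active* if some $v\in W$ is nonzero there. If there is none, then $\kappa(S)=0$ and we are done. Otherwise, split the active vertices into maximal runs $J$ of consecutive spine vertices. Let $W_J$ be the restriction of $W$ to $J$, and let $\hat J$ consist of $J$ and its neighbors in the tree. We first prove
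$$\gamma\dim W_J<|\hat J|-1. \tag{11}$$

By (9), we may put
$$\tau_i=\operatorname{Im}(g_{a_i,x_i}v_{x_i})=-\operatorname{Im}(g_{a_i,x_{i+1}}v_{x_{i+1}}).$$
Because the forces are pairwise independent, $\tau_{i-1}$ and $\tau_i$ together determine $v_{x_i}$. At a braced vertex either one suffices, by (9) for the brace. The two links leaving $J$ have $\tau_i=0$. Hence the first and last vertices of $J$ are plain and distinct. Let their numbers be $l<l'$, and put
$$n_0=l'-l,\qquad t_0=\lfloor\varphi l'\rfloor-\lfloor\varphi l\rfloor .$$
Between two consecutive plain vertices, one $\tau_i$ determines the others. Therefore $\dim W_J\le n_0$.

The run has $n_0+t_0+1$ vertices. Its neighbors are:

- the two adjacent vertices $x_i$;
- the $n_0+t_0$ leaves of its inner links;
- the $2t_0$ leaves of its braces;
- the leaf $h_i$ of each link leaving $J$ whose apex is in $J$.

Let $o\in\{0,1,2\}$ count the last kind. Then
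$$|\hat J|-1=2n_0+4t_0+2+o,\qquad \gamma n_0=2n_0+4t_0+4\big(\{\varphi l'\}-\{\varphi l\}\big).$$
If $\{\varphi l'\}-\{\varphi l\}<1/2$, inequality (11) follows. Otherwise $\{\varphi l\}<1/2\le\{\varphi l'\}$. The ownership rule then gives $o=2$, and (11) follows again.

It remains to combine the runs. Active vertices lie in $S$, and by (10) so does every vertex with exactly one active neighbor. Thus a vertex of $\bigcup\hat J$ outside $S$ must separate two consecutive runs. Suppose there are $e$ such vertices. Consecutive sets $\hat J$ share at most one vertex, and the others are disjoint. Hence
$$|S|-1\ge\sum_J(|\hat J|-1)-e.$$
At each of the $e$ vertices, the real or imaginary part of (10) is an equation on $\bigoplus_JW_J$ that is nonzero on the run to its right. Read from left to right, each equation involves a run absent from the earlier ones. The equations are therefore independent, and
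$$\dim W\le\sum_J\dim W_J-e.$$
Together with (11) and $\gamma\geq1$, these inequalities give (8). Finally, every run has at least two vertices, so $W=0$ when $|S|=1$. ∎

Only finitely many pairs $(\kappa(S),|S|)$ occur. We fix $\gamma'>\gamma$ for which (8) still holds.

### C. Random chains

Choose heights $\eta(x_i)\in\{1,\dots,b\}$ such that, on each link with two spine vertices, the spine end is one higher than the apex. This is possible because the spine is a path. For $\Lambda>1$ and an integer $\ell\ge1$, a *random chain of level $\ell$* is obtained from the following independent choices. All Gaussians are centered, complex and rotation invariant.

1. For each link $a_i$, the forces at $x_i$ and $x_{i+1}$ are Gaussians of variance $1$.
2. For each brace, the forces at the apex and the output are Gaussians of variances $1$ and $3$.
3. A triplet with apex $x$ has stiffness $U_a\Lambda^{\eta(x)+\ell b}$, with $U_a$ uniform on $[1,2]$.
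4. The position of $x_1$ is uniform in the unit square.

The third force of each triplet is minus the sum of the other two. Since the sides form a tree, (3) determines all positions and weights. Outside a null set this change of variables is smooth with a smooth inverse, so $(p,\omega)$ has a density. The hypotheses of Lemma 4 hold on an open set of probability one.

When recording $X_u$, we reduce positions modulo $\mathbb Z^2$ into the unit square. Away from the integer grid lines, this does not change the differentials. Each reduced position is uniform and independent of the forces.

The resultants at $x_i$ and at $y_i$ are both Gaussian, with variance $2$ if $x_i$ is plain and variance $3$ if it is braced. With reduced positions, it follows that
$$(p_{y_i},-r_{y_i})\ \text{ has the same law as }\ X_{x_i}. \tag{12}$$
This lets the spine of one layer cancel the forces at the outputs of the preceding layer.

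## V. Application to random planar formations

### A. Grouping independent samples

The data of a random chain lie on a set of positive codimension. The next lemma shows that independent samples can nevertheless be grouped into tuples that are very close to independent random chains.

**Lemma 5.** *Let $\xi$ be a random vector with a density. Let $X=(X_1,\dots,X_R)=\Phi(\xi)$, where $X_u\in\mathbb R^{d_u}$ and $\Phi$ is smooth on an open set $O$ of probability one. Suppose that on $O$ the differential of $(\Phi_u)_{u\in S}$ has corank at most $\kappa(S)$, where $\kappa(S)=0$ for $|S|=1$ and $\gamma'\kappa(S)<|S|-1$ for $|S|\ge2$.*

*Take $R$ independent lists, the $u$th consisting of $n$ independent copies of $X_u$. They can be coupled with $n$ independent copies $X^1,\dots,X^n$ of $X$, and each list $u$ can be matched bijectively with $X^1_u,\dots,X^n_u$, so that the expected number of matched pairs at distance greater than $\rho=n^{-\gamma'}$ is $o(n)$.*

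*Proof.* Partition each $\mathbb R^{d_u}$ into cubical cells of diameter $\rho$. Write $[X_u]$ for the cell containing $X_u$, and $\mu_u$ for its law. Fix $\epsilon>0$. The constants $C$ below may depend on $\epsilon$ but not on $n$.

*Step 1: truncation.* Choose a compact $\mathcal K\subset O$ of probability at least $1-\epsilon$ on which the density of $\xi$ is bounded. Put $d_S=\sum_{u\in S}d_u$. Near each point of $\mathcal K$, some $d_S-\kappa(S)$ coordinates of $(\Phi_u)_{u\in S}$ form part of a coordinate system. A finite cover of $\mathcal K$ therefore gives
$$\Pr\big(\xi\in\mathcal K,\ [X_u]=c_u\ \text{for }u\in S\big)\le C\rho^{d_S-\kappa(S)}$$
for all choices of cells $c_u$.

Only $O(\rho^{-d_u})$ cells meet $\Phi_u(\mathcal K)$. For large $C$, the event
$$\mathcal E=\{\xi\in\mathcal K,\ \mu_u([X_u])\ge\rho^{d_u}/C\ \text{ for all }u\}$$
thus has probability at least $1-2\epsilon$. On cells of positive probability, define
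$$\phi_S(c)=\frac{\Pr(\mathcal E,\ [X_u]=c_u\ \text{for }u\in S)}{\prod_{u\in S}\mu_u(c_u)},\qquad \phi=\phi_{\{1,\dots,R\}}.$$
Under $\prod_u\mu_u$, the function $\phi_S$ is the conditional expectation of $\phi$ given the coordinates in $S$. Its mean is $\Pr(\mathcal E)$. It is bounded by $C\rho^{-\kappa(S)}$, and by $1$ if $|S|=1$. Hence
$$\operatorname{Var}\phi_S\le2\epsilon\ \ (|S|=1),\qquad \operatorname{Var}\phi_S=o(n^{|S|-1})\ \ (|S|\ge2). \tag{13}$$

*Step 2: planting one tuple.* Consider $R\times n$ arrays of cells, up to permutations within each row. The distance between two arrays is the least number of entries that must be changed to pass from one to the other. Let $P_j$ be the law of the array in which $j$ columns are independent copies of $[X]$ and all other entries are independent, with law $\mu_u$ in row $u$.

Let $\Psi$ be a $1$-Lipschitz function of the array. To compare its means under $P_j$ and $P_{j+1}$, condition on the first $j$ columns. Let $Q$ be the product law on the other $n'=n-j$ columns, and subtract a constant so that $\mathbb E_Q\Psi=0$. Let $\psi(c)$ be the mean of $\Psi$ when the first of these columns is fixed at $c$. Then $|\psi|\le R$, and the difference to be bounded is $\mathbb E\psi([X])$.

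Let $T$ be the average of $\phi$ over the $(n')^R$ ways of choosing one entry in each row from these columns. Since $\Psi$ is symmetric within rows,
$$\mathbb E\big[1_{\mathcal E}\,\psi([X])\big]=\mathbb E_Q[T\Psi]=\operatorname{Cov}_Q(T,\Psi).$$
Two terms of $T$ that use the same entries exactly in the rows $S$ have covariance $\operatorname{Var}\phi_S$. By (13), uniformly for $n'\ge\epsilon n$,
$$\operatorname{Var}_QT\le\sum_{S\ne\emptyset}(n')^{-|S|}\operatorname{Var}\phi_S\le\frac{2R\epsilon+o(1)}{n'}.$$
By the Efron–Stein inequality [15], a function of $D$ independent variables has variance at most $D$ if changing one variable changes it by at most one. So $\operatorname{Var}_Q\Psi\le Rn'$. The Cauchy–Schwarz inequality now gives
$$|\mathbb E\psi([X])|\le2R\epsilon+R\sqrt{2\epsilon}+o(1).$$

*Step 3: summation.* For $n'<\epsilon n$ we use the bound $R$ instead. Summing over $j$ gives, uniformly in $\Psi$,
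$$|\mathbb E_{P_n}\Psi-\mathbb E_{P_0}\Psi|\le\big(3R\epsilon+R\sqrt{2\epsilon}+o(1)\big)n.$$
By Kantorovich–Rubinstein duality [16], the supremum of the left side over $1$-Lipschitz functions equals the least expected distance in a coupling of $P_0$ and $P_n$. As $\epsilon$ is arbitrary, this distance is $o(n)$.

Take such a coupling. On each side, sample the order of the entries and their positions within cells from their conditional laws. In each row, match as many entries with equal cells as possible, and match the rest arbitrarily. ∎

### B. Adding chains in layers

**Proof of Theorem 1, part 2.** The case $\gamma=2$ implies the cases $\gamma<2$, so assume $\gamma\ge2$. Put $\epsilon=\min\{\varepsilon,1\}/20$. We choose constants in the following order.

- By (7), choose $s$ with $m/b\le c(\gamma)+\epsilon$. This fixes $R$ and $\gamma'$.
- Choose an integer $L\ge R/(b\epsilon)$.
- Choose $K$ such that, with probability at least $1-\epsilon$, all forces of a random chain have modulus in $[1/K,K]$ and all its angles satisfy $|\sin\theta_a|\ge2/K$. This event does not depend on $\Lambda$ or the level.
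- Choose $\Lambda\ge100K^2$ such that, with probability at least $1-2\epsilon$, a random chain of any level has the preceding property and lies inside the unit square before reduction. This is possible because its sides then have length at most $K/\Lambda$.

Call a chain with both properties *tame*. For tame chains of levels $1,\dots,L$, the side lengths, stiffnesses and absolute weights lie between positive constants. All constants from now on are independent of $N$.

*Step 1: allocating the vertices.* Let $n$ be the largest multiple of $b^L$ with
$$L(L+1)bn+L(R-2b)n\le N-2.$$
Set the vertices $1$ and $2$ aside. We build $L$ *stacks*. Each stack has its own disjoint sets $V_1,\dots,V_{L+1}$ of $bn$ vertices, and all stacks share a pool of $L(R-2b)n$ further vertices. These sets are fixed before the points are seen.

Layer $\ell$ of a stack, for $1\le\ell\le L$, will consist of $n$ chains of level $\ell$. Their spines partition $V_\ell$, their outputs partition $V_{\ell+1}$, and their other leaves come from the pool. Each pool vertex is used once in each stack.

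*Step 2: building one stack.* A *batch* consists of $b$ independent lists of equal length, the $i$th containing independent copies of $X_{x_i}$. Every entry also carries a vertex as its label. The first batch has length $n$. It is obtained from the points in $V_1$ by attaching independent Gaussians of the proper variances.

Suppose a batch of length $n_\ell=n/b^{\ell-1}$ is given at level $\ell$. For each leaf of the chain, add a list of $n_\ell$ sample points not yet used in this stack. These are taken in a predetermined order from $V_{\ell+1}$ for outputs, and from the pool for other leaves. The resulting $R$ lists are independent. By Lemmas 4 and 5, we can couple them with $n_\ell$ independent random chains of level $\ell$. We sample these chains conditionally on the lists, using fresh randomness, and call them *ideal chains*. The matchings label the vertices of each ideal chain with distinct elements of $\mathcal V$.

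Divide these ideal chains by index into $b$ equal groups. For each $j\in\mathbb Z/b\mathbb Z$, form $b$ lists, the $i$th consisting of the pairs $(p_{y_i},-r_{y_i})$ of the ideal chains in group $i+j$. Positions are reduced modulo $\mathbb Z^2$ and labels are kept. For fixed $j$ these lists come from different groups, so they are independent. By (12), they form a batch of length $n_{\ell+1}$.

We treat each of these $b$ batches separately at level $\ell+1$, and stop after level $L$. No independence between different batches or stacks is needed.

*Step 3: discarding the failures.* Let $\rho=(n/b^{L})^{-\gamma'}$. Since $n$ is of order $N$, we have $\rho=o(N^{-\gamma})$. Call an ideal chain *good* if:

- it is tame;
- each of its positions is within $2\rho$ of the sample point with the same label;
- each of its spine resultants is within $\rho$ of the force in the matched list entry.

A failed match in Lemma 5 affects at most two chains, its own and one in the next layer. The number of batches is bounded. Apply the law of large numbers to tameness within each batch, and Markov's inequality to the failed matches. With high probability, at most $3\epsilon L^2n$ of the $L^2n$ chains are not good.

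Let $\mathcal B$ consist of the labeled triplets of all good chains, with their ideal weights. Let $\mathcal F$ be the set of vertices that are both an output of a good chain and a spine vertex of a good chain.

Only $LRn+O(1)\le\epsilon N+O(1)$ vertices lie outside the sets $V_2,\dots,V_L$ of the stacks. Each chain that is not good excludes at most $2b$ further vertices from $\mathcal F$. Since $L^2bn\le N$, for large $N$ we obtain
$$|\mathcal V\setminus\mathcal F|\le8\epsilon N,\qquad |\mathcal B|\le L^2nm\le(c(\gamma)+\epsilon)N.$$
Form $\mathcal A$ by adding to $\mathcal B$ the triplets $(2,1,u)$ and $(1,2,u)$ for every $u\notin\mathcal F\cup\{1,2\}$. These are Type-I vertex additions in the sense of [1]. Then $|\mathcal A|\le(c(\gamma)+\varepsilon)N$.

*Step 4: global $\delta$-rigidity.* Evaluate the weighted triplets of $\mathcal B$ at the sample $p$. Their forces, stiffnesses and angles differ from the ideal values by $O(\rho)$. For large $N$, the stiffnesses are within a factor of two of the ideal ones, and $|\sin\theta_a(p)|\ge1/K$.

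A vertex $u\in\mathcal F$ lies in exactly two chains. By construction, its ideal resultants in these chains cancel to within $\rho$. Hence $r_u=O(\rho)$ at $p$.

Suppose $u\in V_\ell$, and put $h=\eta(u)+\ell b$. The triplet owned by $u$ has stiffness at least $\Lambda^h/2$. The vertex $u$ is an end of at most three triplets, namely two links and one triplet of the preceding layer. Each of them has stiffness at most $4\Lambda^{h-1}$. The left side of (4) is therefore at least
$$\tfrac14\Lambda^h-24K^2\Lambda^{h-1}\ge1.$$

Let $q$ be equivalent to $p$. After a similarity, $q_1=p_1$ and $q_2=p_2$. By (P1), the added triplets place every other vertex outside $\mathcal F$ on two nonparallel rays. Thus $q=p$ outside $\mathcal F$. Lemma 3 gives $\|q-p\|=O(\rho)$, which is at most $\delta$ for large $N$.

*Step 5: exact global angle rigidity.* We keep the weights fixed and remove the resultants layer by layer. For $\ell=2,\dots,L$ in turn, consider each $u\in\mathcal F\cap V_\ell$ and its output $y\in V_{\ell+1}$. By (2), the resultant $r_u$ depends on $p_y$ through a single term $\pm\omega_a/(p_y-p_u)$. So a displacement of $p_y$ of size $O(\rho)$ makes $r_u=0$.

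The only vertex of $V_1\cup\dots\cup V_\ell$ joined to $y$ by a side is $u$. The displacement therefore changes no other resultant in these sets. It changes the resultants in later sets by $O(\rho)$, and does not affect the vertices of $\mathcal F$ in other stacks.

Since $L$ is fixed, we end with a vector $\tilde p$ such that $\max_i|\tilde p_i-p_i|=O(\rho)$ and $r_u=0$ for all $u\in\mathcal F$. The points $p_1,p_2$ have not moved. By (P1), $\tilde p$ is a configuration with no other point on their line. The bounds on sines and stiffnesses in Step 4 hold at $\tilde p$ as well. Lemma 3 now shows that every configuration equivalent to $\tilde p$ is similar to it. ∎

### C. Formations with inexact angles

In the formation just built, call the agents outside $\mathcal F$ *leaders*. There are at most $\varepsilon N$ of them, and every other agent occurs in at most four triplets. The same stress controls the effect of errors in the angles.

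**Proposition 1.** *There are constants $C,\vartheta_0>0$, depending only on $\gamma$ and $\varepsilon$, such that with high probability the angle set of Section V-B has the following property. If a configuration $q$ agrees with $p$ at the leaders, and each angle of $\mathcal A$ at $q$ is within $\vartheta\le\vartheta_0$ of its value at $p$, then*
$$\|q-p\|\le N^{-\gamma}+C\sqrt\vartheta .$$

*Proof.* Put $v=q-p$. By (5), each $a=(i,j,k)\in\mathcal B$ satisfies
$$|H_a(q)|\le C\vartheta\,(1+|v_i|^2+|v_j|^2+|v_k|^2).$$
There are $O(N)$ such triplets, and each vertex with $v_u\ne0$ lies in at most four. Hence (6) gives
$$\|v\|^2\le C\rho\|v\|+C\vartheta(1+\|v\|^2).$$
For small $\vartheta_0$, this implies $\|v\|=O(\rho+\sqrt\vartheta)$. The claim follows because $\rho=o(N^{-\gamma})$. ∎

**Remark 1.** An angularity with fewer than $2N-4$ angles has a nontrivial infinitesimal motion. A displacement of size $\tau$ along it changes the angles by only $O(\tau^2)$. The saving in the number of angles is therefore always paid for by greater sensitivity to their errors.

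## VI. Conclusion

For independent uniform points in a square, we have determined to leading order how many signed angles are needed to hold the shape within root-mean-square error $N^{-\gamma}$. The number per agent is $1$ for $\gamma\le2$ and $2\gamma/(\gamma+2)$ for $\gamma\geq2$. The same function governs exact angle rigidity after a perturbation of size $N^{-\gamma}$. In both problems, excluding the distant equivalent configurations exhibited in [1] costs nothing to leading order.

Three problems remain open: finding the sharp count when the tolerance is imposed on every agent rather than in mean square, selecting the angles efficiently, and designing angle-only control laws for the resulting formations.
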